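\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\Fb{\overline{F}}

\begin{document}
\title[A critical exponent for random length sequences]{A critical exponent for the regular variation of random length sequences and application to risk assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C(N)=A(N)X(N)$ be the product of a nonnegative random matrix of random size and a sequence of claims independent of it. The claims are nonnegative, identically distributed, asymptotically independent and regularly varying with index $\alpha>1$. We show that their hidden tail indices, those of the minima of $k$ distinct claims, govern the norms in which Breiman's formula for $C(N)$ is as valid as it is for independent claims. Uniform lower bounds on these indices, not all equal to $\alpha$, define an explicit exponent $p^*>\alpha$. In $\ell^p$ with $p<p^*$ and $p\ne\alpha$, the formula holds if and only if the sum of the columns of $A(N)$ has a negligible tail. This is proved under a condition on the column norms which, for pure power tails, only says that the limit is finite and positive. For every finite $p\ge p^*$ the criterion fails for some claims obeying the same bounds, and at $p=\alpha$ it fails even for independent claims. For pairwise independent claims the threshold is $\max(2\alpha,\alpha/(\alpha-1))$. We apply the method to random sums and to large deviations. Under a geometric bound on joint exceedances and a moment condition on the peaks, we also obtain a necessary and sufficient condition for the ruin formula of shot noise processes with unimodal shocks.
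\end{abstract}
\maketitle

\section{Introduction}

In insurance and in dietary risk, the loss over a period is built from a random number $N$ of heavy-tailed claims $X_1,\dots,X_N$, each of which acts on several dates or lines of business. Tillier and Wintenberger \cite{TW} observed that the usual risk indicators can then be read from the norm of
\begin{equation}\label{eq:model}
C(N)=A(N)X(N)=\sum_{i=1}^N A_iX_i ,
\end{equation}
where the $A_i$ are the columns of a random matrix independent of the claims. For uniformly asymptotically independent claims with tail index $\alpha$, and for any norm between $\|\cdot\|_\infty$ and $\|\cdot\|_1$, they proved the Breiman formula
\begin{equation}\label{eq:B}
\P(\|C(N)\|>x)\sim\E\Big[\sum_{i=1}^N\|A_i\|^\alpha\Big]\P(X_1>x),\qquad x\to\infty,
\end{equation}
provided that $N^{2+\alpha+\epsilon}$ and $\|A(N)\|^{\alpha+\epsilon}N^{1+\alpha+\epsilon}$ are integrable. This extends the results of \cite{Breiman,BDM} in fixed dimension.

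Much less is needed for independent claims in finite dimension. For random sums with $\alpha>1$, it is enough that $\P(N>x)=o(\P(X_1>x))$; see \cite{FGMS,DFK}. For weighted sums the role of $N$ is taken by the sum of the weights; see \cite[Remark 3.2]{HS} and especially \cite{OC}. Scalar sums of asymptotically independent claims are treated in \cite{ZSW,HM} under summability conditions on moments of the weights, and more recently in \cite{KLPS,GKPWX}. We refer to \cite{DTW,BMM} for regular variation in general spaces.

Our objective is to find the exact condition for \eqref{eq:B}, and to determine how much independence it requires. The natural candidate is
\begin{equation}\label{eq:L}
\P\Big(\Big\|\sum_{i=1}^NA_i\Big\|>x\Big)=o(\P(X_1>x)),
\end{equation}
which involves no moment of $N$. Whether it is the right condition depends on the norm, and on a feature of the claims that plays no role in \eqref{eq:B} in fixed dimension. Suppose that $\alpha>1$ and that the minimum of any $k$ distinct claims has tail index at least $\beta_k$, uniformly in the choice of these claims, where $\beta_1=\alpha$ and some $\beta_k$ exceeds $\alpha$. These are the indices of hidden regular variation of \cite{LT,Resnick}. Let $\beta(\cdot)$ be the least concave majorant of $(\beta_k)$, and let $p^*$ solve
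\[
\beta(p^*)=p^*,
\]
with $p^*=\infty$ if there is no solution. For nonnegative matrices in $\ell^p$, $1\le p<\infty$, whose column norms satisfy \textbf{(H4)}--\textbf{(H5)} below, we prove that \eqref{eq:B} and \eqref{eq:L} are equivalent for all such asymptotically independent claims \emph{if and only if $p<p^*$ and $p\ne\alpha$}. No stationarity or mixing is assumed. Beyond $p^*$, the norm of $C(N)$ may have no logarithmic moment although $\|\sum A_i\|$ and $\sum\|A_i\|^\alpha$ are bounded. To our knowledge, this transition has not been described before.

The proof rests on a trimming inequality: once a fixed multiple of its largest term is subtracted, a weighted average of the claims has moments of every order below $p^*$, uniformly in the weights. When $(\beta_k)$ is concave, the same inequality gives the exact polynomial size of the big-jump domain over the class. A variant reaches the supremum norm, and hence the ruin probability, for shot noise processes with unimodal shocks.

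Section 2 contains the framework and the assumptions. The main results are stated in Section 3 and applied in Section 4. Their proofs are collected in Section 5.

\section{Framework and assumptions}

\subsection{Regular variation and the Breiman formula}
Let $N$ be a finite positive random integer, and let $A_1,\dots,A_N$ be random elements of a separable Banach space. The family $A=(N,A_1,\dots,A_N)$ has an arbitrary law and is independent of $(X_i)_{i\ge1}$. Unless stated otherwise, the space is $L^p$ over a $\sigma$-finite measure, $1\le p<\infty$, and the $A_i$ are nonnegative. This covers $\R$, and matrices acting in $\ell^p$. We define $C=C(N)$ by \eqref{eq:model} and put
\[
w_i=\|A_i\|,\quad \Lambda=\Big\|\sum_{i=1}^NA_i\Big\|,\quad K=\E\sum_{i=1}^Nw_i^\alpha,\quad H(x)=\sum_{i=1}^N\Fb(x/w_i),
\]
where $\Fb(x)=\P(X_1>x)$ and $\Fb(x/0)=0$. We call $\Lambda$ the \emph{load}.

\begin{definition}
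The \emph{Breiman formula} holds if $0<K<\infty$ and $\P(\|C\|>x)\sim K\Fb(x)$.
\end{definition}

Under \textbf{(H1)}--\textbf{(H2)} below, this statement on the norm implies that $C$ is regularly varying, with the spectral measure found in \cite{TW}:
\begin{equation}\label{eq:spec}
\mathcal L\big(C/\|C\|\ \big|\ \|C\|>x\big)\longrightarrow K^{-1}\,\E\sum_{i=1}^Nw_i^\alpha\,\delta_{A_i/w_i}\quad\text{weakly}.
\end{equation}
This is shown in Lemma \ref{lem:red}.

\subsection{Assumptions}
\begin{itemize}
\item[\textbf{(H1)}] \textbf{Regular variation:} The $X_i$ are nonnegative and identically distributed, and $\Fb$ is regularly varying with index $-\alpha$, where $\alpha>1$. We write $\gamma=\E X_1$.

\item[\textbf{(H2)}] \textbf{Asymptotic independence:} $\P(X_i>x,X_j>x)=o(\Fb(x))$ for each $i\ne j$.

\item[\textbf{(H3)}] \textbf{Hidden tail indices:} There are numbers $\alpha=\beta_1\le\beta_2\le\cdots$, not all equal and with $\beta_k\le k\alpha$, such that for every $k$ and every $\epsilon>0$,
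\[
\sup_{|I|=k}\P\Big(\min_{i\in I}X_i>x\Big)=O(x^{-\beta_k+\epsilon}).
\]

\item[\textbf{(H3')}] \textbf{Geometric bound:} There are $D\ge1$ and $s>1$ such that $\P(\min_{i\in I}X_i>x)\le(Dx^{-s})^{|I|}$ for all finite $I$ and all $x\ge1$.

\item[\textbf{(H4)}] \textbf{Column norms:} $\E[1\wedge H(x)]\sim K\Fb(x)$.

\item[\textbf{(H5)}] \textbf{Non-degenerate limit:} $0<K<\infty$.
\end{itemize}

\begin{definition}
Under \textbf{(H3)}, let $\beta(\cdot)$ be the least concave function on $[1,\infty)$ with $\beta(k)\ge\beta_k$ for all $k$. The \emph{critical exponent} is $p^*=\sup\{t\ge1:\beta(t)>t\}$.
\end{definition}

The function $\beta$ is nondecreasing, and $\alpha<\beta(t)\le\alpha t$ for $t>1$. Hence $\alpha<p^*\le\infty$, and $\beta(t)>t$ exactly on $[1,p^*)$.

We comment first on \textbf{(H4)}. If $\Fb(x)\sim c\,x^{-\alpha}$, it follows from \textbf{(H5)} by dominated convergence. For a general $F$, it follows from \textbf{(H5)} and Potter's bound \eqref{eq:potter} as soon as
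\begin{equation}\label{eq:mom}
\E\sum_{i=1}^N\big(w_i^{\alpha-\epsilon}+w_i^{\alpha+\epsilon}\big)<\infty\quad\text{for some }\epsilon\in(0,\alpha).
\end{equation}

Assumption \textbf{(H3)} can be checked on pairs alone. If the bound holds with some $\beta_2>\alpha$, then \textbf{(H2)} holds and we may take $\beta_k=\beta_2$ for $k\ge2$. This gives
\[
p^*=\beta_2\quad\text{if }\beta_2\ge2,\qquad p^*=1+\frac{\alpha-1}{1+\alpha-\beta_2}\quad\text{if }\beta_2<2 .
\]
For $k$-wise independent claims, $k\ge2$, we may take $\beta_j=(j\wedge k)\alpha$, so that $p^*=k\alpha$. For independent claims $p^*=\infty$.

\begin{remark}\label{rem:split}
In Theorems \ref{th:ineq}, \ref{th:main} and \ref{th:ruin}, it is enough that \textbf{(H3)}, or \textbf{(H3')}, hold on each part of a finite partition of the indices. Then $p^*$ is the smallest of the critical exponents of the parts. Indeed, the bounds \eqref{eq:FN} and \eqref{eq:FNsup} for the parts add up by the triangle inequality.
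\end{remark}

We give two examples, in both of which \textbf{(H1)} is assumed.

\emph{Gaussian copulas.} Let $X_i=F^{\leftarrow}(\Phi(G_i))$, where $(G_i)$ is a Gaussian sequence with standard normal marginals $\Phi$. If $\Phi(z)=F(x)$ and $z>0$, then
\[
\P\Big(\min_{i\in I}X_i>x\Big)\le\exp\Big(-\frac{|I|^2z^2}{2\operatorname{Var}\sum_{i\in I}G_i}\Big),\qquad z^2/2\sim\alpha\log x .
\]
If all correlations are at most $\rho\in(0,1)$, we obtain $\beta_k=k\alpha/(1+(k-1)\rho)$, and $p^*=1+(\alpha-1)/\rho$ whenever this number is an integer. Now let $(G_i)$ be stationary, and partition the indices modulo a large integer. If the correlations tend to zero, however slowly, $p^*$ can be made arbitrarily large. If they are absolutely summable, each part satisfies \textbf{(H3')}.

\emph{Stochastic volatility.} Consider the model of \cite{JD} discussed in \cite{TW}, rescaled to have index $\alpha$. Thus $X_t=\varepsilon_t\exp(\sum_{j\ge0}\phi^j\xi_{t-j})$, where $0<\phi<1$ and $(\varepsilon_t)$, $(\xi_t)$ are independent i.i.d.\ sequences with $\E\varepsilon_0^\lambda+\E e^{\lambda\xi_0}<\infty$ for $0<\lambda<\alpha$. Let $t_1<\dots<t_k$ be at least $m$ apart. In the logarithm of $X_{t_k}^\lambda\prod_{j<k}X_{t_j}^{\lambda(1-\phi^m)}$, the coefficients of the $\xi_u$ lie in $[0,\lambda]$ and their sum is at most $k\lambda/(1-\phi)$. The inequalities of Jensen and Markov give
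\[
\P\Big(\min_jX_{t_j}>x\Big)\le D^kx^{-\lambda(1+(k-1)(1-\phi^m))}.
\]
Taking $m=1$ proves \textbf{(H2)}. For large $m$, each residue class modulo $m$ satisfies \textbf{(H3')}, as well as \textbf{(H3)} with $p^*=\infty$.

\section{Regular variation of the matrix product}

\subsection{Below the critical exponent}
We start with an inequality of Fuk--Nagaev type, whose constants depend neither on the matrix nor on its size.

\begin{theorem}\label{th:ineq}
Assume \textbf{(H1)} and \textbf{(H3)}, and let $1\le p<p^*$, $p\ne\alpha$. There are $q>\alpha$ and $c<\infty$ such that, for every nonnegative $A$ in $L^p$ and every $x>0$,
\begin{equation}\label{eq:FN}
\P(\|C\|>x\mid A)\le cH(x)+c(\Lambda/x)^q .
\end{equation}
\end{theorem}

It leads to our main result.

\begin{theorem}\label{th:main}
Assume \textbf{(H1)}--\textbf{(H3)} and \textbf{(H5)}. Let $A$ be nonnegative in $L^p$, where $1\le p<p^*$ and $p\ne\alpha$.
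\begin{enumerate}
\item[(a)] Under \textbf{(H4)}, the Breiman formula holds if and only if $\P(\Lambda>x)=o(\Fb(x))$. In that case $C$ is regularly varying with spectral measure \eqref{eq:spec}.
\item[(b)] For independent claims, \textbf{(H4)} is also necessary. Consequently, if the Breiman formula holds for $A$ and i.i.d.\ claims with law $F$, it holds for $A$ and $(X_i)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section 5. The value $p=1$ is always admissible, and it gives a sufficient condition for every norm.

\begin{corollary}\label{cor:any}
Let the $A_i$ take arbitrary values in a separable Banach space. If \textbf{(H1)}--\textbf{(H3)}, \textbf{(H4)} and \textbf{(H5)} hold and $\P(\sum_iw_i>x)=o(\Fb(x))$, then the Breiman formula and \eqref{eq:spec} hold.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to the scalar sum $\sum_iw_iX_i$. As this sum dominates $\|C\|$, condition \eqref{eq:U} of Lemma \ref{lem:red} passes from it to $C$.
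\end{proof}

\subsection{Optimality of the critical exponent}
Neither restriction on $p$ can be relaxed, whatever the sequence $(\beta_k)$.

\begin{theorem}\label{th:sharp}
Let $\alpha>1$ and let $(\beta_k)$ be as in \textbf{(H3)}.
\begin{enumerate}
\item[(a)] Let $p^*\le p<\infty$. There are claims satisfying \textbf{(H1)}--\textbf{(H3)} with these numbers, and a nonnegative random matrix in $\ell^p$ satisfying \textbf{(H4)}--\textbf{(H5)}, such that
\[
\Lambda\le1,\qquad\sum_iw_i^\alpha\le1\quad\text{a.s.},\qquad\E\log(1+\|C\|)=\infty .
\]
\item[(b)] Let $p=\alpha$ and let the claims be i.i.d.\ Pareto$(\alpha)$. There is an $N$ such that the identity matrix of size $N$ satisfies \textbf{(H4)}, \textbf{(H5)} and \eqref{eq:L}, while $\P(\|C\|>x)/\Fb(x)$ is unbounded.
\end{enumerate}
\end{theorem}

Here Pareto$(a)$ is the law with tail $x^{-a}$, $x\ge1$. The matrix in (a) merely adds up the claims within groups, and the claims of a group share one latent factor. A sufficient condition for $p=\alpha$ is given in Remark \ref{rem:alpha}.

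\begin{remark}
Assumption \textbf{(H3)} cannot be dropped, even for random sums. Let $X_i=Z_i\vee Q$, where the $Z_i$ are Pareto$(\alpha)$, $\P(Q>x)\sim\P(N>x)\sim x^{-\alpha}(\log x)^{-1/3}$, and all these variables are independent. Then \eqref{eq:L} holds, and \textbf{(H2)} holds uniformly in $i\ne j$. However, for large $x$,
\[
x^\alpha\,\P\Big(\sum_{i\le N}X_i>x\Big)\ge x^\alpha\P(NQ>x)\ge\frac{\E[N^\alpha;N\le\sqrt x]}{2(\log x)^{1/3}}\longrightarrow\infty .
\]
\end{remark}

\subsection{Pairwise independent claims}
Pairwise independence gives $p^*=2\alpha$. It also gives orthogonality, which moves the threshold exactly when $\alpha<3/2$.

\begin{theorem}\label{th:pair}
Let $\alpha>1$ and $p_2=\max(2\alpha,\alpha/(\alpha-1))$. If $1\le p<p_2$ and $p\ne\alpha$, the conclusions of Theorems \ref{th:ineq} and \ref{th:main} hold for all pairwise independent claims satisfying \textbf{(H1)}. If $p_2<p<\infty$, there are pairwise independent Pareto$(\alpha)$ claims and a matrix with the properties listed in Theorem \ref{th:sharp}(a).
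\end{theorem}

We do not decide the case $p=p_2$.

\section{Applications}

\subsection{Random sums and large deviations}
Write $S_n=X_1+\dots+X_n$. For independent claims, the asymptotics of $S_N$ below are those of \cite{FGMS,DFK}. We obtain them from a bound on joint exceedances, together with the law of large numbers in (b).

\begin{corollary}
Assume \textbf{(H1)}--\textbf{(H3)}, and let $N$ be independent of the claims with $\E N<\infty$.
\begin{enumerate}
\item[(a)] For $1\le p<\alpha$, we have $\P(\|X(N)\|_p>x)\sim\E[N]\Fb(x)$ if and only if $\P(N>x^p)=o(\Fb(x))$.
\item[(b)] If $S_n/n\to\gamma$ in probability and $N$ has a regularly varying tail, then
\[
\P(S_N>x)\sim\E[N]\Fb(x)+\P(\gamma N>x).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem \ref{th:main} with $w_i=1$ and $\Lambda=N^{1/p}$. In (b), let $\rho$ be the tail index of $N$. By (a) we may assume $\rho\le\alpha$. Fix $n$ and $\delta\in(0,1/\gamma)$. We have $\P(S_N>x,N\le n)\sim\E[N;N\le n]\Fb(x)$ by \eqref{eq:finite}, and $\P(S_N>x,N>\delta x)\sim\P(\gamma N>x)$ by the law of large numbers. By \eqref{eq:FN} and Karamata's theorem, for large $x$,
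\[
\P(S_N>x,\ n<N\le\delta x)\le c\,\E[N;N>n]\Fb(x)+c\,\delta^{q-\rho}\P(N>x),
\]
where $c$ depends on neither $n$ nor $\delta$. Let $n\to\infty$ and $\delta\to0$.
\end{proof}

Precise large deviations are known under independence \cite{Nagaev}, under anti-clustering conditions for time series \cite{MW}, and under orthant bounds of all orders \cite{CW}. Under \textbf{(H3)}, their range is again determined by $p^*$.

\begin{proposition}\label{prop:LD}
Assume \textbf{(H1)} and \textbf{(H3)} with a concave sequence $(\beta_k)$. Put $\theta^*=(p^*-1)/(p^*-\alpha)$, and $\theta^*=1$ if $p^*=\infty$. For every $\theta>\theta^*$,
\[
\lim_{n\to\infty}\sup_{x\ge n^\theta}\Big|\frac{\P(S_n>x)}{n\Fb(x)}-1\Big|=0 .
\]
If $p^*<\infty$, some sequence satisfying \textbf{(H1)} and \textbf{(H3)} with the same $(\beta_k)$ has $\P(S_n>n^\theta)/(n\Fb(n^\theta))\to\infty$ for all $\theta\in(1,\theta^*)$.
\end{proposition}

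The proof is given in Section 5.

\subsection{Ruin probability}
Consider the shot noise process and its ruin probability
\[
Y(t)=\sum_{i=1}^NX_ih_i(t),\qquad\psi(x)=\P\Big(\sup_{t\in\R}Y(t)>x\Big).
\]
The family $A=(N,h_1,\dots,h_N)$ is independent of the claims and has an arbitrary law. Each $h_i$ is nonnegative, bounded, right-continuous and \emph{unimodal}, in the sense that the sets $\{h_i\ge u\}$ are intervals. A monotone shock that starts at an arrival time $T_i$ and is stopped at a horizon $T$ is of this form, so the arrivals may be arbitrary and the horizon random. With the supremum norm, $w_i=\sup h_i$, and $\Lambda=\sup_t\sum_ih_i(t)$ is the peak of the process with unit claims.

\begin{theorem}\label{th:ruin}
Assume \textbf{(H1)}, \textbf{(H2)}, \textbf{(H3')}, \textbf{(H5)} and \eqref{eq:mom}. For unimodal shocks,
\[
\psi(x)\sim\E\Big[\sum_{i=1}^N(\sup h_i)^\alpha\Big]\Fb(x)\quad\Longleftrightarrow\quad\P\Big(\sup_t\sum_{i=1}^Nh_i(t)>x\Big)=o(\Fb(x)).
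\]
For every $\alpha>1$, the equivalence becomes false if $s=1$ is allowed in \textbf{(H3')}.
\end{theorem}

The proof is given in Section 5.

\subsection{Other risk indicators}
Suppose that \textbf{(H1)}, \textbf{(H2)} and \textbf{(H5)} hold and that $\psi(x)\sim K\Fb(x)$. Karamata's theorem gives the severity of ruin,
\[
\E[\sup Y-x]_+\sim\frac{K}{\alpha-1}\,x\Fb(x).
\]
If the shocks vanish outside a fixed bounded interval, the expected time over a threshold of \cite{TW} satisfies
\[
\E\Big[\int\1_{\{Y(t)>x\}}\,dt\ \Big|\ \sup Y>x\Big]\longrightarrow K^{-1}\,\E\sum_{i=1}^N\int h_i^\alpha(t)\,dt .
\]
Indeed, on the event $\Omega_n$ of Lemma \ref{lem:red}, the argument for \eqref{eq:finite} applies at each $t$, with a bound uniform in $t$. The complement of $\Omega_n$ is negligible by \eqref{eq:U}.

\subsection{The kinetic dietary exposure model}
Let $h_i(t)=e^{-\omega(t-T_i)}\1_{\{T_i\le t<T\}}$ with a constant $\omega>0$, where $T_1,\dots,T_N$ are the intake times before a random horizon $T$. Let $N_j$ be the number of intakes in $[j,j+1)$.

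\begin{corollary}
Assume \textbf{(H1)}, \textbf{(H2)} and $\E N<\infty$. Under \textbf{(H3')}, we have $\psi(x)\sim\E[N]\Fb(x)$ if and only if $\P(\max_jN_j>x)=o(\Fb(x))$. Under \textbf{(H3)}, the same formula holds if $\P(\|(N_j)_j\|_p>x)=o(\Fb(x))$ for some $p\in[1,p^*)$.
\end{corollary}

\begin{proof}
Let $C_j$ be the sum of the claims arriving in $[j,j+1)$. Summing a geometric series gives $\sup Y\le c\max_jC_j$, and likewise $e^{-\omega}\max_jN_j\le\Lambda\le c\max_jN_j$. The first assertion follows from Theorem \ref{th:ruin}. For the second we may increase $p$, so that $p\ne\alpha$. The vector $(C_j)$ is of the form \eqref{eq:model} in $\ell^p$, with unit columns and load $\|(N_j)\|_p$. By Theorem \ref{th:main} it satisfies \eqref{eq:U}, and hence so does $Y$.
\end{proof}

Theorem \ref{th:ruin} also covers random rates $\omega_i$ of either sign, with $w_i=1\vee e^{-\omega_i(T-T_i)}$, whenever \eqref{eq:mom} holds.

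\section{Proofs of the main results}

The letter $c$ denotes finite constants that may change from line to line. They may depend on the law of the claims and on fixed exponents, but never on the matrix, on its size or on $x$.

\subsection{Preliminaries}
We use three consequences of the theorems of Karamata and Potter \cite{BGT}. For fixed $\lambda>0$, $r>\alpha$ and $\epsilon\in(0,\alpha)$,
\begin{gather}
\Fb(\lambda y)\le c\Fb(y),\qquad\E[1\wedge(X_1/y)^r]\le c\Fb(y),\qquad y>0,\label{eq:kar}\\
\Fb(x/w)\le c\,(w^{\alpha-\epsilon}+w^{\alpha+\epsilon})\Fb(x),\qquad x\ge1,\ w\ge0.\label{eq:potter}
\end{gather}
Moreover, if $\Gamma\ge0$, $\P(\Gamma>x)=o(\Fb(x))$ and $q>\alpha$, then
\begin{equation}\label{eq:small}
\E[1\wedge(\Gamma/x)^q]=qx^{-q}\int_0^xt^{q-1}\P(\Gamma>t)\,dt=o(\Fb(x)).
\end{equation}

The first lemma reduces the problem to uniform integrability, as in \cite{TW}. Put $\Omega_n=\{N\le n,\ \max_iw_i\le n\}$.

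\begin{lemma}\label{lem:red}
Assume \textbf{(H1)}, \textbf{(H2)} and \textbf{(H5)}.
\begin{enumerate}
\item[(i)] In any separable Banach space, the Breiman formula is equivalent to
\begin{equation}\label{eq:U}
\lim_{n\to\infty}\limsup_{x\to\infty}\frac{\P(\|C\|>x,\ \Omega_n^c)}{\Fb(x)}=0,
\end{equation}
and it implies \eqref{eq:spec}.
\item[(ii)] Assumption \textbf{(H4)} is equivalent to $\lim_n\limsup_x\E[1\wedge H(x);\Omega_n^c]/\Fb(x)=0$.
\item[(iii)] For nonnegative columns in $L^p$, the Breiman formula implies \eqref{eq:L}. For independent claims it also implies \textbf{(H4)}.
\end{enumerate}
\end{lemma}

\begin{proof}
By \textbf{(H1)}--\textbf{(H2)}, the vector $(X_1,\dots,X_m)$ is regularly varying, and its limit measure has density $\alpha y^{-\alpha-1}$ on each positive half-axis and no mass elsewhere. Hence, for a bounded continuous $g$ on the unit sphere,
\[
\E\big[g(C/\|C\|)\1_{\{\|C\|>x\}}\mid A\big]/\Fb(x)\longrightarrow\sum_iw_i^\alpha g(A_i/w_i).
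\]
On $\Omega_n$ the left side is at most $\|g\|_\infty\,n\Fb(x/n^2)/\Fb(x)$ in modulus, which is bounded in $x$. Therefore
\begin{equation}\label{eq:finite}
\frac{\E[g(C/\|C\|);\ \|C\|>x,\ \Omega_n]}{\Fb(x)}\longrightarrow\E\Big[\sum_iw_i^\alpha g(A_i/w_i);\ \Omega_n\Big].
\end{equation}
The events $\Omega_n$ increase to the whole space, so (i) follows. In the same way $\E[1\wedge H(x);\Omega_n]/\Fb(x)\to\E[\sum_iw_i^\alpha;\Omega_n]$, which gives (ii).

For (iii), put $2\delta=\E[X_1\wedge1]$ and $V=\|\sum_iA_i(X_i\wedge1)\|$. The norm is monotone, so $V\le\Lambda$ and $V\le\|C\|$. By Jensen's inequality $\E[V\mid A]\ge2\delta\Lambda$. Thus $\P(\|C\|>\delta\Lambda\mid A)\ge\delta$ on $\{\Lambda>0\}$. Since $\Lambda\le n^2$ on $\Omega_n$, for $x>n^2$ we get
\[
\delta\,\P(\Lambda>x)\le\P(\|C\|>\delta x,\ \Omega_n^c),
\]
and \eqref{eq:L} follows from \eqref{eq:U}. If the claims are independent, then
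\[
\P(\|C\|>x\mid A)\ge\P(\max_iw_iX_i>x\mid A)\ge1-e^{-H(x)}\ge(1\wedge H(x))/2,
\]
and \textbf{(H4)} follows from \eqref{eq:U} and (ii).
\end{proof}

The assertions on $\|C\|$ only use that $y\mapsto\|\sum_iy_iA_i\|$ is a random seminorm, monotone on $\R_+^N$ in (iii). They therefore apply to the supremum norm of Section 4.2.

We shall also use an elementary inequality, familiar from tail bounds under limited independence \cite{SSS}. If $z_1,\dots,z_n\ge0$ and $R$ is their sum with the $l-1$ largest terms removed, then
\begin{equation}\label{eq:fact}
R^k\le\sum_{i_1,\dots,i_k\ \mathrm{distinct}}z_{i_1}\cdots z_{i_k},\qquad1\le k\le l .
\end{equation}
Indeed, the sum over $i_k$ omits at most $l-1$ terms and is thus at least $R$, and one continues with $i_{k-1},\dots,i_1$.

\subsection{The trimming inequality}
Assumption \textbf{(H3)} only controls exceedances of a common level, so large terms have to be removed level by level. The point of the next proof is that a bounded number of levels is enough, provided that they are chosen according to the size of the deviation.

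\begin{lemma}\label{lem:trim}
Assume \textbf{(H1)} and \textbf{(H3)}, and let $1\le q<p^*$. There is $c_q<\infty$ such that, for all $n$ and all $a_1,\dots,a_n\ge0$,
\[
\E\Big(\sum_ia_iX_i-c_q\max_ia_iX_i\Big)_+^q\le\Big(c_q\sum_ia_i\Big)^q .
\]
The same bound holds for any random variables $0\le X_i'\le X_i$ in place of the $X_i$.
\end{lemma}

\begin{proof}
We may assume $\sum_ia_i=1$. Fix $r\in(q,p^*)$. We have $\beta(r)>r$, and $\beta$ is the supremum of the chords joining the points $(k,\beta_k)$. So there are integers $1\le k\le l$ and $\lambda\in[0,1]$ with
\[
\lambda k+(1-\lambda)l=r,\qquad\lambda\beta_k+(1-\lambda)\beta_l>r .
\]
For $y\ge1$, let $R_y$ be the sum of the numbers $a_i\1_{\{X_i>y\}}$ with the $l-1$ largest removed. By \eqref{eq:fact} and \textbf{(H3)}, for each $\epsilon>0$ we have $\E R_y^j\le cy^{-\beta_j+\epsilon}$ for $j=k,l$. With $\epsilon$ small, H\"older's inequality gives
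\begin{equation}\label{eq:layer}
\E R_y^r\le(\E R_y^k)^\lambda(\E R_y^l)^{1-\lambda}\le cy^{-r},\qquad y\ge1 .
\end{equation}

Choose $\eta>0$ with $r(1-\eta)>q$. Choose $\alpha_0\in(1,\alpha)$ and an integer $J$ with $J\eta(\alpha_0-1)\ge r$. Given $t\ge1$, put $y_j=t^{j\eta}$ for $0\le j\le J$. Consider the indices with $y_j<X_i\le y_{j+1}$. At most $l-1$ of them are removed in $R_{y_j}$, and the others contribute at most $y_{j+1}R_{y_j}$ to $\sum_ia_iX_i$. Hence
\[
\sum_ia_iX_i-J(l-1)\max_ia_iX_i\le1+\sum_{j=0}^{J-1}y_{j+1}R_{y_j}+\sum_ia_iX_i\1_{\{X_i>y_J\}} .
\]
By \eqref{eq:layer} and Markov's inequality,
\[
\P(y_{j+1}R_{y_j}>t)\le c\,t^{-r}(y_{j+1}/y_j)^r=c\,t^{-r(1-\eta)} .
\]
The last sum has mean at most $\E[X_1^{\alpha_0}]\,y_J^{1-\alpha_0}\le ct^{-r}$. Consequently
\[
\P\Big(\sum_ia_iX_i-J(l-1)\max_ia_iX_i>(J+2)t\Big)\le c\,t^{-r(1-\eta)},\qquad t\ge1 .
\]
As $r(1-\eta)>q$, integration in $t$ proves the bound. Only upper bounds on tails and moments were used, so the proof applies to the $X_i'$ with the same constants.
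\end{proof}

\subsection{Proof of Theorem \ref{th:ineq}}
We may take $A$ deterministic. Fix $q_1\in(p\vee\alpha,p^*)$. At each point $u$ of the underlying measure space, put
\[
R(u)=\Big(\sum_iA_i(u)X_i-c_{q_1}\max_iA_i(u)X_i\Big)_+ .
\]
Since $(\max_iA_i(u)X_i)^p\le\sum_iA_i(u)^pX_i^p$, we have
\begin{equation}\label{eq:dec}
\|C\|\le c_{q_1}\Delta_p+\|R\|,\qquad\text{where }\Delta_r=\Big(\sum_iw_i^rX_i^r\Big)^{1/r}.
\end{equation}
By Minkowski's integral inequality and Lemma \ref{lem:trim},
\[
(\E\|R\|^{q_1})^{p/q_1}\le\int(\E R(u)^{q_1})^{p/q_1}\,du\le c\Lambda^p .
\]
Thus $\P(\|R\|>x)\le c(\Lambda/x)^{q_1}$, and it remains to bound $\Delta_p$.

If $r>\alpha$, then \eqref{eq:kar} gives
\begin{equation}\label{eq:diag1}
\P(\Delta_r>x)\le\sum_i\E[1\wedge(w_iX_i/x)^r]\le cH(x).
\end{equation}
If $1\le r<\alpha$, the sequence $(X_i^r)$ satisfies \textbf{(H1)} and \textbf{(H3)} with the indices $\alpha/r>1$ and $\beta_k/r$. Its own critical exponent therefore exceeds $\alpha/r$. We apply Lemma \ref{lem:trim} to it, with the weights $w_i^r$ and an exponent $q_2/r$, where $q_2>\alpha$. Since $\P(\max_iw_iX_i>\lambda x)\le H(\lambda x)\le cH(x)$ for fixed $\lambda>0$, we obtain
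\begin{equation}\label{eq:diag2}
\P(\Delta_r>x)\le cH(x)+c\,x^{-q_2}\Big(\sum_iw_i^r\Big)^{q_2/r}.
\end{equation}
Finally $\sum_iw_i^p\le\Lambda^p$, because the columns are nonnegative. We insert \eqref{eq:diag1} or \eqref{eq:diag2}, with $r=p$, into \eqref{eq:dec}. This proves \eqref{eq:FN} when $\Lambda\le x$, with $q=q_1$ or $q=q_1\wedge q_2$. When $\Lambda>x$ the bound is trivial. \qed

\subsection{Proof of Theorem \ref{th:main}}
The necessity statements are Lemma \ref{lem:red}(iii). Conversely, \eqref{eq:FN} gives
\[
\P(\|C\|>x,\ \Omega_n^c)\le c\,\E[1\wedge H(x);\Omega_n^c]+c\,\E[1\wedge(\Lambda/x)^q].
\]
Under \textbf{(H4)} and \eqref{eq:L}, Lemma \ref{lem:red}(ii) and \eqref{eq:small} yield \eqref{eq:U}, and Lemma \ref{lem:red}(i) concludes. The last assertion of (b) follows because \textbf{(H4)} and \eqref{eq:L} depend on the claims only through $F$. \qed

\begin{remark}\label{rem:alpha}
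The decomposition \eqref{eq:dec} and the bound on $R$ also hold for $p=\alpha$, and $\Delta_\alpha\le\Delta_r$ for $r<\alpha$. By \eqref{eq:diag2}, Theorem \ref{th:main}(a) remains true at $p=\alpha$ if, in addition, $\P(\sum_iw_i^r>x^r)=o(\Fb(x))$ for some $r\in[1,\alpha)$.
\end{remark}

\subsection{Proof of Theorem \ref{th:sharp}}
We first explain how deterministic matrices produce a random counterexample.

\begin{lemma}\label{lem:mix}
Assume \textbf{(H1)} and let $r\in(1,\alpha)$. Suppose that for every $x$ there is a deterministic nonnegative matrix with $\Lambda\le1$, $\sum_iw_i^r\le1$ and $\P(\|C\|>x)\ge1/2$. Then there is a random one with $\Lambda\le1$ and $\sum_iw_i^\alpha\le1$ which satisfies \eqref{eq:mom}, \textbf{(H4)} and \textbf{(H5)}, and for which $\E\log(1+\|C\|)=\infty$.
\end{lemma}

\begin{proof}
For $j\ge1$, choose the matrix associated with $x=\exp(2^j)$ with probability $2^{-j}$. Each $j$ contributes at least $1/2$ to $\E\log(1+\|C\|)$, and $\sum_iw_i^t\le1$ for all $t\ge r$.
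\end{proof}

We now define the claims. Let $b>0$ and $s\in[0,1]$ satisfy $b+s\ge\alpha$. For $g,i\ge1$, take independent variables $Z_{g,i}$, $W_{g,i}$ and $Q_g$ with laws Pareto$(\alpha)$, Pareto$(s)$ and Pareto$(b)$, where $W_{g,i}=\infty$ if $s=0$. Put
\begin{equation}\label{eq:ex}
X_{g,i}=Z_{g,i}\vee(W_{g,i}\wedge Q_g),
\end{equation}
and enumerate the pairs $(g,i)$ in any order. Then $x^\alpha\Fb(x)$ tends to $1$ or to $2$. If $k$ given claims exceed $x\ge1$, each does so through $Z$ or through $W\wedge Q$. Each of these $2^k$ patterns has probability $x^{-k\alpha}$ if only $Z$ is used, and at most $x^{-b-sk}$ otherwise. Thus
\begin{equation}\label{eq:exjoint}
\P\Big(\min_{(g,i)\in I}X_{g,i}>x\Big)\le2^kx^{-\min(k\alpha,\,b+sk)},\qquad|I|=k .
\end{equation}
The variables $V_g=\E[X_{g,1}\mid Q_g]$ are i.i.d., and $m^{-1}\sum_{i\le m}X_{g,i}\to V_g$ a.s. Moreover $V_g\ge Q_g^{1-s}$, and $V_g\ge\log Q_g$ when $s=1$.

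\emph{Proof of (a).} Let $t\mapsto b+st$ be a supporting line of $\beta$ at $p^*$. Then $s\ge0$, $b+sk\ge\beta(k)\ge\beta_k$ for all $k$, and $b=(1-s)p^*$. In particular
\begin{equation}\label{eq:line}
\alpha\le b+s=1+(1-s)(p^*-1),
\end{equation}
so $s<1$ and $b>0$. By \eqref{eq:exjoint} the claims \eqref{eq:ex} satisfy \textbf{(H3)}. They also satisfy \textbf{(H2)}, because $b+2s\ge\beta(2)>\alpha$.

The variable $Q_g^{1-s}$ is Pareto$(p^*)$, so $\E V_g^p=\infty$ and
\[
M^{-1/p}\|(V_1,\dots,V_M)\|_p\longrightarrow\infty\quad\text{a.s. as }M\to\infty .
\]
Let $(e_g)$ be the canonical basis of $\ell^p$. Give the claim $X_{g,i}$ the column $m^{-1}M^{-1/p}e_g$ if $g\le M$ and $i\le m$, and the zero column otherwise. Then $\Lambda=1$, and $\sum w_i^r\le Mm^{1-r}$ for a fixed $r\in(1,\alpha)$. As $m\to\infty$, the vector $C$ converges a.s.\ to $M^{-1/p}(V_1,\dots,V_M)$. Choosing first $M$ and then $m$ large, we obtain the hypothesis of Lemma \ref{lem:mix}.

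\emph{Proof of (b).} Let $N$ take the values $n_j=2^{j^3}$, $j\ge1$, with probabilities proportional to $1/(j^2n_j)$. Then $\E N<\infty$, so \textbf{(H4)} and \textbf{(H5)} hold and $\P(\Lambda>x)=\P(N>x^\alpha)=o(x^{-\alpha})$. The $X_i^\alpha$ are Pareto$(1)$, so $\sum_{i\le n}X_i^\alpha/(n\log n)\to1$ in probability. For $x^\alpha=(n_j\log n_j)/2$ and large $j$, we get
\[
x^\alpha\P(\|C\|>x)\ge\tfrac14\,n_j\log n_j\;\P(N=n_j)\longrightarrow\infty .\qquad\qed
\]

\subsection{Proof of Theorem \ref{th:pair}}
For $p<2\alpha$ the first assertion is already proved. Let $2\alpha\le p<\alpha/(\alpha-1)$, so that $p>2$ and the conjugate exponent $p'$ exceeds $\alpha$. Consider the linear map
\[
(f_i)_{i\le n}\longmapsto\sum_i\big(f_i(X_i)-\E f_i(X_i)\big),
\]
where the $f_i$ take values in a space of functions and $\{1,\dots,n\}\times\R_+$ carries the product of the counting measure and $F$. It has norm at most $2$ from $L^1(L^\infty)$ to $L^1(L^\infty)$. By pairwise independence, it has norm at most $1$ from $L^2(L^2)$ to $L^2(L^2)$. As in the proof of Clarkson's inequalities, the Riesz--Thorin theorem for mixed norms \cite{BP} gives
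\[
\E\Big\|\sum_i\big(f_i(X_i)-\E f_i(X_i)\big)\Big\|_p^{p'}\le2^{p'}\sum_i\E\|f_i(X_i)\|_p^{p'} .
\]
For deterministic $A$, take $f_i(y)=A_iy\1_{\{w_iy\le x\}}$, so that $\|\sum_i\E f_i(X_i)\|\le\gamma\Lambda$. If $2\gamma\Lambda\le x$, then Markov's inequality and \eqref{eq:kar} give
\[
\P(\|C\|>x)\le H(x)+c\sum_i\E[1\wedge(w_iX_i/x)^{p'}]\le cH(x).
\]
Hence \eqref{eq:FN} holds, and the proof of Theorem \ref{th:main} applies.

Now let $p>p_2$. We use the standard construction of pairwise independent variables over a finite field; see \cite{Joffe}. For a prime $m$, let $L$ be a uniformly chosen affine function from $\mathbb F_m^2$ to $\mathbb F_m=\{0,\dots,m-1\}$. Let the $U_z$ be independent of each other and of $L$, and uniform on $(0,1)$. The claims
\[
X_z=\Big(\frac{L(z)+U_z}{m}\Big)^{-1/\alpha},\qquad z\in\mathbb F_m^2,
\]
are pairwise independent and Pareto$(\alpha)$. We concatenate independent blocks of this kind, one for each prime.

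Apply to the block $m$ the incidence matrix whose rows are the $m^2+m$ lines of $\mathbb F_m^2$, and give the other claims the zero column. Then
\[
\Lambda=m(m^2+m)^{1/p},\qquad\Big(\sum_zw_z^r\Big)^{1/r}=m^{2/r}(m+1)^{1/p}.
\]
With probability $1-m^{-2}$, the set $\{L=0\}$ is a line, and then $\|C\|\ge m^{1+1/\alpha}$. The condition $p>p_2$ means that $2/p<1/\alpha$ and $1/p+1/\alpha<1$. So both quantities in the display are $o(m^{1+1/\alpha})$ if $r<\alpha$ is close enough to $\alpha$. We divide the matrix by the larger of the two and apply Lemma \ref{lem:mix}. \qed

\subsection{Proof of Proposition \ref{prop:LD}}
Choose $q\in(\alpha,p^*)$ with $(q-1)/(q-\alpha)<\theta$. By concavity, $q<\beta(q)\le\alpha+(\beta_2-\alpha)(q-1)$, so $\theta(\beta_2-\alpha)>1$. For small $\epsilon$ it follows that, uniformly in $x\ge n^\theta$,
\[
(n/x)^q+n^2x^{-\beta_2+\epsilon}=o(n\Fb(x)).
\]
Bonferroni's inequality for $\max_{i\le n}X_i$ now gives the lower bound.

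Let $\delta\in(0,1)$ and $\delta'=\delta/(2c_q)$. If $S_n>x$, then some claim exceeds $(1-\delta)x$, or two claims exceed $\delta'x$, or $\sum_{i\le n}X_i\1_{\{X_i\le\delta'x\}}>\delta x$. By \textbf{(H3)}, and by Lemma \ref{lem:trim} for the truncated claims,
\[
\P(S_n>x)\le n\Fb((1-\delta)x)+O\big(n^2x^{-\beta_2+\epsilon}+(n/x)^q\big).
\]
We let $n\to\infty$ and then $\delta\to0$.

For the second assertion, take the single group $(X_{1,i})_{i\ge1}$ from the proof of Theorem \ref{th:sharp}(a). Let $1<\theta<\theta^*$, $x=n^\theta$ and $y=(2x/n)^{1/(1-s)}$. By \eqref{eq:line} we have $s\theta^*\le1$, so $s\theta<1$ and $ny^{-s}\to\infty$. On $\{Q_1>y\}$ we have $S_n\ge y\,\#\{i\le n:W_{1,i}>y\}$. The count is binomial with mean $ny^{-s}=2x/y$, and is independent of $Q_1$. Therefore
\[
\P(S_n>x)\ge(1-o(1))\,y^{-b}=(1-o(1))\,(n/2x)^{p^*}.
\]
The ratio of the right side to $nx^{-\alpha}$ has order $n^{p^*-1-\theta(p^*-\alpha)}$, which tends to infinity. \qed

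\subsection{Proof of Theorem \ref{th:ruin}}
We need a version of the trimming inequality whose exceptional probability is small enough for a union bound over time.

\begin{lemma}\label{lem:geo}
Assume \textbf{(H3')} and let $\eta>0$. There is $c<\infty$ such that, for all $n$, all $a\in[0,1]^n$ and all $y\ge1$,
\[
\P\Big(\sum_ia_iX_i>c\Big(\sum_ia_i+\max_{i\le n}X_i+y^\eta\Big)\Big)\le c/y .
\]
The same bound holds for any $n$ distinct claims.
\end{lemma}

\begin{proof}
Put $|a|=\sum_ia_i$, $M=\max_{i\le n}X_i$, $\sigma=(s-1)/2$ and $u=\log_2y$. We may assume $|a|>0$. For $l\ge0$, let
\[
\Sigma_l=\sum_ia_i\1_{\{X_i>2^l\}},\qquad k_l=1+\Big\lceil\frac{u}{\sigma(l+1)}\Big\rceil .
\]
As $a_i\le1$, \eqref{eq:fact} and \textbf{(H3')} give $\E(\Sigma_l-k)_+^k\le(D2^{-sl}|a|)^k$ for all $k\ge1$. Hence
\[
\P\big(\Sigma_l>k_l+2^{\sigma(l+1)}D2^{-sl}|a|\big)\le2^{-\sigma(l+1)k_l}\le2^{-\sigma(l+1)}/y .
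\]
The union of these events has probability at most $c/y$. We have $X_i\le1+\sum_{l\ge0}2^l\1_{\{X_i>2^l\}}$ and $1+\sigma-s=-\sigma$. So outside this union,
\[
\sum_ia_iX_i\le|a|+\sum_{l:\,2^l<M}2^l\Sigma_l\le c|a|+\sum_{l:\,2^l<M}2^lk_l .
\]
The terms with $l+1\ge\eta u/2$ have $k_l\le c$, so they add up to at most $cM$. The others add up to at most $2^{\eta u/2}(2+u/\sigma)\le cy^\eta$.
\end{proof}

Necessity in Theorem \ref{th:ruin} follows from Lemma \ref{lem:red}(iii). For sufficiency, take $\epsilon$ from \eqref{eq:mom} and put
\[
q=\alpha+\epsilon,\qquad\Gamma=\Lambda+\Big(\sum_iw_i^q\Big)^{1/q},\qquad v_i=w_i^{1-\kappa}+w_i^{1+\kappa}.
\]
Here $\kappa\in(0,1)$ is so small that $\E\sum_i(v_i^{\alpha-\epsilon/2}+v_i^{\alpha+\epsilon/2})<\infty$. By \eqref{eq:L} and \eqref{eq:mom} we have $\P(\Gamma>x)=o(\Fb(x))$. We claim that
\begin{equation}\label{eq:FNsup}
\P(\sup Y>x\mid A)\le c\sum_i\Fb(x/v_i)+c(\Gamma/x)^q .
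\end{equation}
Together with \eqref{eq:potter} and \eqref{eq:small}, this gives \eqref{eq:U}, and hence the ruin formula.

To prove \eqref{eq:FNsup}, take $A$ deterministic. We may assume $\Gamma\le\delta x$, for a constant $\delta\le1/2$ chosen below. For $j\in\mathbb Z$, let $I_j=\{i:2^{j-1}<w_i\le2^j\}$ and $n_j=|I_j|$. We only consider the $j$ with $n_j\ge1$. For these, $n_j^{1/q}2^{j-1}\le\Gamma$, so
\[
2^j\le2\Gamma\le x,\qquad n_j\le(x2^{-j})^q .
\]
For $i\in I_j$, put
\[
a_i(t)=\frac1{n_j}\sum_{k=1}^{n_j}\1_{\{h_i(t)\ge k2^j/n_j\}},\qquad\text{so that}\quad0\le h_i(t)-2^ja_i(t)\le\frac{2^j}{n_j}.
\]
By unimodality these functions are built from $n_j^2$ intervals. Hence the vector $(a_i(t))_{i\in I_j}$ takes at most $4n_j^2+1$ values as $t$ varies.

We apply Lemma \ref{lem:geo} to each of these values, with $y=(x2^{-j})^{3q}$ and $\eta=1/(6q)$. Outside an event of probability at most $cn_j^2/y\le c(2^j/x)^q$, we have for all $t$
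\[
\sum_{i\in I_j}h_i(t)X_i\le c\Big(\sum_{i\in I_j}h_i(t)+2^j\max_{i\in I_j}X_i+(2^jx)^{1/2}\Big).
\]
The rounding error is included in the middle term. For $i\in I_j$ we have $2^j\le c\,2^{-\kappa|j|}v_i$. We sum over $j$ and use $2^j\le2\Gamma$. Outside an event of probability at most $c(\Gamma/x)^q$, this gives
\[
\sup_tY(t)\le c\Big(\Lambda+(\Gamma x)^{1/2}+\max_iv_iX_i\Big).
\]
For $\delta$ small, the first two terms contribute at most $x/2$. A union bound for the last term and \eqref{eq:kar} prove \eqref{eq:FNsup}.

It remains to treat $s=1$. Take the claims \eqref{eq:ex} with $s=1$ and $b=2\alpha$. By \eqref{eq:exjoint}, they satisfy \textbf{(H2)}, and the bound of \textbf{(H3')} with $D=2$ and $s=1$. Give the claim $X_{g,i}$ the shock $m^{-1}\1_{[g,g+1)}$ if $g\le M$ and $i\le m$, and the zero shock otherwise. Then $\Lambda=1$, $\sum w_i^r=Mm^{1-r}$, and $\sup Y\to\max_{g\le M}V_g$ a.s.\ as $m\to\infty$. The $V_g\ge\log Q_g$ are i.i.d.\ and unbounded, so Lemma \ref{lem:mix} applies. It provides unimodal shocks that satisfy \eqref{eq:mom} and $\Lambda\le1$, and for which $\E\log(1+\sup Y)=\infty$. \qed

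\end{document}
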